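# Exact Gossip Particle Filters for Mixing Signals and Their Worst-Case Communication Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study distributed nonlinear filtering in which the nodes share a random seed and the signal model but know only their own likelihoods. Messages are delivered by an arbitrary, unknown schedule that is independent of the protocol's randomness. The best a node can do is to condition on every measurement that could have reached it. We show that, for mixing signals, short messages suffice to sample this posterior exactly. Suppose that the signal mixes in one step, and that the peak of each fused likelihood is at least $e^{-L}$ and at most $\kappa$ times its prior mean. Then every node obtains $N$ independent exact samples of its predictive posterior at every step, from messages of expected length $O(\kappa L^2N)$ bits, whatever the size of the network. This order is optimal: for large $N$, any protocol with unacknowledged broadcasts needs $\Omega(\kappa L^2N)$ bits merely to guarantee mean-square error $1/N$ on networks of all sizes. Under multi-step mixing, with the joint likelihood bounded below, $O(N)$ expected bits give exact samples of the filter itself. Local computation is not counted.**

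***Index Terms*—Communication complexity, distributed nonlinear filtering, double counting, Feynman-Kac models, gossip algorithms, perfect simulation.**

## I. Introduction

In a gossip-based distributed particle filter, each sensor runs its own copy of a particle filter. A shared seed gives all copies the same particles, and the nodes gossip to approximate the joint likelihood of each particle [2], [3]. Datta Gupta, Coates and Rabbat [1] proved that such a filter is stable. Suppose that the signal mixes in $m$ steps with constant $\epsilon_M$, that the likelihood lies in $[\epsilon_G,1]$, and that gossip finds its logarithm to relative accuracy $\delta$. Their bound for the predictive posterior $\eta_t$ and test functions $\|h\|_\infty\le1$ is

$$\sup_{t\ge0}\mathbb E\{|[\widehat\eta^N_t-\eta_t](h)|^p\}^{1/p}\le \frac{2m}{\epsilon_M^3\epsilon_G^{2m-1}}\Big(\frac{2c(p)^{1/p}}{\sqrt N}+\delta|\log\epsilon_G|\Big). \tag{1}$$

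They reach accuracy $\delta$ by repeatedly averaging real numbers over a connected network of known size. A max-gossip stage then makes all nodes agree.

Behind (1) lie two questions. How much error does gossip force on a filter, and how many bits must the nodes exchange? Both are hardest when links fail and there is no time to agree before the next measurement. A measurement then arrives late and along several paths, so it may be counted more than once. Moreover, nodes with different information resample differently and lose their common particles.

We answer both questions for mixing signals, in the worst case over networks. We keep the shared seed, assume that deliveries are independent of the protocol's randomness, and count only communication. The target of each node is its *causal posterior*, which conditions on all measurements that unlimited flooding would have brought to it.

1. Under one-step mixing, every node can draw $N$ independent particles from exactly its causal predictive posterior, using $O(\kappa L^2N)$ expected bits per message. Here $L$ and $\kappa$ control the height and concentration of the fused likelihood, which may vanish. The protocol needs no connectivity, node names or knowledge of the network size.
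2. For large $N$, every protocol with unacknowledged broadcasts that attains mean-square error $1/N$ on networks of all sizes needs $\Omega(\kappa L^2N)$ bits. Exactness therefore costs only a constant factor.
3. Under the mixing and likelihood conditions of [1], for any $m$, exact particles from the causal filter itself cost $O(N)$ expected bits per message.

Our messages are bit strings merged by AND. As in duplicate-insensitive aggregation [10]–[13], repeated deliveries are then harmless. The difficulty is that the meaning of every bit must be fixed before any data are seen. We therefore construct exact posterior samplers that choose all their likelihood queries in advance and receive one random bit for each.

### A. Paper Organization

Section II formulates the problem and Section III states the results. Section IV gives the gossip protocol, and Section V contains the proofs. Section VI treats an example, Section VII discusses related work, and Section VIII concludes.

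### B. Notation

We write $\beta(h)=\int h\,\mathrm d\beta$ and $\|\beta\|_{\rm tv}=\sup_{\|h\|_\infty\le1}|\beta(h)|$. The probability measures on $E$ form the set $\mathcal P(E)$. The symbol $\operatorname{avg}$ denotes a uniform average, and logarithms are natural. Constants $C$ are absolute, and constants $C_M$ depend only on $\epsilon_M$. Both may change from line to line.

## II. Background and Problem Formulation

### A. The Filtering Model

The signal $X_t$ is a Markov chain on Polish spaces $E_t$, with kernels $M_t$ from $E_{t-1}$ to $E_t$ and prior marginals $\mu_t$. Each node $j$ of a finite set $\mathcal S$ has a potential $G_{j,t}:E_t\to[0,1]$, proportional to the likelihood of its measurement at step $t$. A node without a measurement has $G_{j,t}=1$. Measurements are conditionally independent given the signal and, as in [1], are treated as fixed.

For $s<0$ we let $E_s$ be a single point with potential $1$, and we let $M_0$ map this point to $\mu_0$.

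### B. The Communication Model

Each step consists of the measurements followed by finitely many rounds. In a round, every node broadcasts a binary string, which is delivered to an arbitrary set of nodes. The sender is not told who received it. The pattern of deliveries is the *schedule*. It is fixed independently of the protocol's randomness and is not announced to the nodes.

All nodes know the signal model and the constants in the conditions below. A node's messages and outputs may depend on its own potentials, the messages it has received, private randomness and a shared seed. A protocol has *rate* $B$ if every message has expected length at most $B$ bits. Our lower bound also allows nodes to know $\mathcal S$ and to use names.

### C. Causal Posteriors

Fix a node $i$ and steps $s\le t$. Let $\mathcal S_s(i,t)$ consist of $i$ and all nodes joined to $i$ by a time-ordered chain of deliveries within steps $s,\dots,t$. Put $G_s^{i,t}=\prod_{j\in\mathcal S_s(i,t)}G_{j,s}$. The *causal filter* and *causal predictor* are

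$$\pi^i_t(h)=\frac{\mathbb E\{h(X_t)\prod_{s\le t}G^{i,t}_s(X_s)\}}{\mathbb E\{\prod_{s\le t}G^{i,t}_s(X_s)\}},\qquad \eta^i_{t+1}=\pi^i_tM_{t+1}.$$

No protocol can bring node $i$ any other measurement. If every node can reach every other within each step, as in [1], these are the centralized filter and predictor.

## III. Exactness and Optimality of Gossip-Based Filtering

### A. Regularity Conditions and Assumptions

The first two conditions are those of [1], [4].

- Condition $(M)^{(m)}$: For some $\epsilon_M\in(0,1)$, the $m$-step kernels satisfy $M_{t,t+m}(x,\cdot)\ge\epsilon_MM_{t,t+m}(y,\cdot)$ for all $t,x,y$.
- Condition $(G)$: For some $\epsilon_G>0$, we have $\prod_{j\in\mathcal S}G_{j,t}\ge\epsilon_G$ for all $t$.

The sharp rate involves a real number $\kappa\ge2$ and an integer $L\ge1$.

- Condition $(L)$, for a potential $G$ on $E_s$: $\ e^{-L}\le\|G\|_\infty\le\kappa\,\mu_s(G)$.

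Under $(G)$, every $G^{i,t}_s$ satisfies $(L)$ whenever $L\ge|\log\epsilon_G|$ and $\kappa\ge1/\epsilon_G$. Often a far smaller $\kappa$ suffices, as Section VI shows.

### B. Main Results

**Theorem 1:** Suppose that Condition $(M)^{(1)}$ holds. For every $N\ge1$ there is a protocol of rate at most $C_M\kappa L^2N$ with the following properties, for every network and schedule. At the end of each step $t$, each node $i$ outputs $N$ i.i.d. particles in $E_{t+1}$ and a signed measure $\widehat\pi^i_t$ on $E_t$.

(a) If $G_s^{i,t}$ satisfies $(L)$ for all $s\le t$, the law of each particle is exactly $\eta^i_{t+1}$.

(b) Under the same hypothesis, $\mathbb E\,\widehat\pi^i_t=\pi^i_t$. Moreover, for $\|h\|_\infty\le1$ and $y>0$,
$$\mathbb P\{|[\widehat\pi^i_t-\pi^i_t](h)|\ge y\}\le2e^{-Ny^2/C_M}.$$

(c) If $(L)$ holds for $t-d<s\le t$, and $\mu_s(G_s^{i,t})>0$ for earlier $s$, the law of each particle is within $C_Me^{-d/C_M}$ of $\eta^i_{t+1}$ in total variation.

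In case (a), the empirical measure $\widehat\eta^i_{t+1}$ of the particles satisfies

$$\mathbb E\{|[\widehat\eta^i_{t+1}-\eta^i_{t+1}](h)|^2\}=\frac{\operatorname{Var}_{\eta^i_{t+1}}(h)}{N}$$

for every square-integrable $h$. Both the prefactor and the gossip term of (1) disappear. A node's outputs at different steps are also independent, so no error propagates.

The next result shows that the rate is optimal in $\kappa$, $L$ and $N$ simultaneously, even among approximate protocols.

**Theorem 2:** Let $N\ge25000$. There are a finite-state signal satisfying $(M)^{(1)}$ with $\epsilon_M=1/3$, a function $\|h\|_\infty\le1$, and a set of at most $\kappa L^2N$ nodes with the following property. Suppose that a protocol lets every node $i$ estimate $\eta^i_1(h)$ at the end of step $0$ with mean-square error at most $1/N$, for all schedules and all potentials whose partial products satisfy $(L)$. Then its rate is at least $10^{-5}\kappa L^2N$. The same holds with $\pi^i_0(h)$ in place of $\eta^i_1(h)$.

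The last result covers every model considered in [1].

**Theorem 3:** Suppose that Conditions $(M)^{(m)}$ and $(G)$ hold. For every $N\ge1$ there is a protocol of rate at most $C(m,\epsilon_M,\epsilon_G)N$ under which, for every network and schedule, each node $i$ outputs $N$ independent particles of law exactly $\pi^i_t$ at the end of each step $t$.

For $\kappa=2$, the instances used to prove Theorem 2 satisfy $(G)$ with $\epsilon_G=e^{-L}$. Hence the order in $N$ in Theorem 3 is optimal when $\epsilon_M\le1/3$ and $\epsilon_G\le1/e$.

## IV. The Gossip Protocol and Its Communication Overhead

Given potentials $G_s$, a *query* is a pair $(s,x)$ with $x\in E_s$. Its answer is an independent bit that equals $1$ with probability $G_s(x)^{1/L}$. For Theorem 3 we take $L=1$. Queries with $s<0$ have the known answer $1$ and are dropped.

An *oblivious procedure* for step $t$ draws a finite list of queries with $s\le t$, without reference to the potentials. It then receives all the answers and computes a randomized output. Let $Q_{t,d}$ count its queries with $s\le t-d$. The *load* of a family of procedures, one for each $t$, is $\sum_{d\ge0}\sup_t\mathbb E\,Q_{t,d}$.

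**Lemma 1:** A family of load $B$ yields a protocol of rate $NB$ in which node $i$ obtains, at the end of step $t$, $N$ independent outputs of the procedure for the potentials $(G^{i,t}_s)_{s\le t}$.

*Proof:* The shared seed specifies $N$ independent query lists for every $t$. A query $(s,x)$ in a list for step $t$ is *open* during steps $s,\dots,t$. Every node $j$ stores one bit per open query and acts as follows.

1. When the query opens, it privately sets the bit to $1$ with probability $G_{j,s}(x)^{1/L}$, and to $0$ otherwise.
2. In each round it broadcasts its stored bits, in an order fixed by the seed.
3. It replaces its bits by their AND with every string it receives.

By induction over rounds, the bit at node $i$ at the end of step $t$ is the AND of the initial bits of the nodes in $\mathcal S_s(i,t)$. It equals $1$ with probability $G_s^{i,t}(x)^{1/L}$, independently across queries. During step $u$, the expected number of open queries is $N\sum_{d\ge0}\mathbb E\,Q_{u+d,d}\le NB$. ∎

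It remains to construct oblivious procedures of small load. In doing so we write $G_s$, $\pi_t$ and $\eta_{t+1}$ without superscripts.

## V. Analysis

### A. Preliminary Results

Our main tool removes the bias of a plug-in estimator while moving it only slightly, on every sample.

Let $\omega_1,\omega_2,\dots$ be i.i.d., and let $F$ be a bounded real function of finitely supported probability measures. For a sample of size $k$ and nonzero weights $w\in[0,\infty)^k$, write
$$|w|=\sum_aw_a,\qquad F(w)=F\Big(\sum_a\frac{w_a}{|w|}\delta_{\omega_a}\Big),\qquad F_k=F(\mathbf 1).$$
Let $\mathcal W_k=\{w\in[0,1]^k:|w|\ge k-2\}$, and let $V\ge4$.

Call $F$ *$V$-regular* if the following holds almost surely for every $k\ge V$. The function $F(w)$ is $C^4$, and there are $e_1,\dots,e_k\in[1,V]$ with $\operatorname{avg}_ae_a^2\le V$ such that

$$|\partial_{a_1}\cdots\partial_{a_j}F(w)|\le\Gamma_k\prod_{l=1}^j\frac{e_{a_l}}{k},\qquad w\in\mathcal W_k,\quad1\le j\le4. \tag{2}$$

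Here either $\Gamma_k=1$ (the *absolute* case) or $\Gamma_k=F_k>0$ (the *relative* case). To check (2) we use the derivatives of a weighted mean $\bar y=\sum_aw_ay_a/|w|$:

$$\partial_{a_1}\cdots\partial_{a_j}\bar y=\frac{(-1)^{j-1}(j-1)!}{|w|^j}\sum_{l=1}^j(y_{a_l}-\bar y). \tag{3}$$

**Lemma 2:** Let $\theta\in(0,1]$. There are a random sample size $K$, independent of the sample and with $\mathbb EK\le CV/\theta$, and an estimator $\widehat F$ based on $\omega_1,\dots,\omega_K$, such that for every $V$-regular $F$,
$$\mathbb E\widehat F=\lim_{k\to\infty}\mathbb EF_k,\qquad|\widehat F-F_K|\le\theta\,\Gamma_K\quad\text{a.s.}$$
The law of $K$ depends only on $V$ and $\theta$. The estimator is a linear combination of the values of $F$ on subsamples. Its coefficients depend only on $V,\theta,K$ and sum to one.

*Proof:* Put $\Psi(w)=|w|F(w)$, let subscripts on $\Psi$ denote partial derivatives, and let $\mathbf u_a$ be the coordinate vectors. By (2),

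$$|\Psi_{a_1\dots a_j}|\le5\Gamma_kk^{1-j}\prod_le_{a_l}\quad\text{on }\mathcal W_k,\qquad j=2,3,4. \tag{4}$$

Since $\Psi$ is homogeneous of degree one, $\sum_aw_a\Psi_a=\Psi$ and $\sum_bw_b\Psi_{ab}=0$.

The jackknife estimator is $J_k=\Psi(\mathbf1)-\operatorname{avg}_a\Psi(\mathbf1-\mathbf u_a)$. Taylor's formula, the first identity and (4) give

$$|J_k-F_k|\le C\Gamma_kV/k. \tag{5}$$

Let $D_k$ be $J_k$ minus the average of $J_{k-1}$ over the subsamples of size $k-1$. Then
$$D_k=\operatorname{avg}_{a\ne b}\int_0^1\!\!\int_0^1\Psi_{ab}(\mathbf1-x\mathbf u_a-y\mathbf u_b)\,\mathrm dx\,\mathrm dy .$$
Replace the integrand by $\Psi_{ab}(\mathbf1-x\mathbf u_a)+\Psi_{ab}(\mathbf1-y\mathbf u_b)-\Psi_{ab}(\mathbf1)$. The error is at most $\sup_{\mathcal W_k}|\Psi_{aabb}|$, whose average is at most $C\Gamma_kV^2/k^3$. The second identity gives
$$\sum_{b\ne a}\Psi_{ab}(\mathbf1-x\mathbf u_a)=-(1-x)\Psi_{aa}(\mathbf1-x\mathbf u_a).$$
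The modified expression therefore equals
$$\frac1{k-1}\operatorname{avg}_a\int_0^12(1-x)\big[\Psi_{aa}(\mathbf1)-\Psi_{aa}(\mathbf1-x\mathbf u_a)\big]\mathrm dx .$$
The bracket is bounded by $\sup_{\mathcal W_k}|\Psi_{aaa}|$, and $\operatorname{avg}_ae_a^3\le V^2$. Hence

$$|D_k|\le C\Gamma_kV^2/k^3. \tag{6}$$

Take $k_0=\lceil C'V/\theta\rceil$ with a large absolute constant $C'$. Let $\mathbb P\{K=k\}=\varpi_k\propto k^{-3}$ for $k>k_0$. Then $\varpi_k\ge2k_0^2/k^3$ and $\mathbb EK\le8k_0$. Let a bar denote the average over all subsamples of $\omega_1,\dots,\omega_K$ of the indicated size, and define
$$\widehat F=\bar J_{k_0}+D_K/\varpi_K .$$
Since $\mathbb ED_k=\mathbb EJ_k-\mathbb EJ_{k-1}$, (5) and (6) give $\mathbb E\widehat F=\lim\mathbb EJ_k=\lim\mathbb EF_k$.

By (6), $|D_K|/\varpi_K\le C\Gamma_KV^2/k_0^2$. Also $\bar J_k-\bar F_k=(k-1)(\bar F_k-\bar F_{k-1})$, so (5) gives $|\bar F_k-\bar F_{k-1}|\le C\bar\Gamma_kV/k^2$. Sum over $k_0<k\le K$ in the absolute case, or multiply the successive ratios in the relative case. In both cases $|\bar F_{k_0}-F_K|\le C\Gamma_KV/k_0$. One more use of (5) gives the same bound for $|\bar J_{k_0}-F_K|$. Taking $C'$ large completes the proof. ∎

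The bound on $|\widehat F-F_K|$ is deterministic once (2) holds for the subsamples. We may therefore apply the lemma to a whole family of functionals, with one sample and one $K$.

The next two lemmas perform a single Bayes update. Define $\nu_s(\mathrm dx)=G_s(x)\mu_s(\mathrm dx)/\mu_s(G_s)$. We first attach a random key to a prior sample, in such a way that samples with small keys have law $\nu_s$.

**Lemma 3:** There are an absolute constant $c_0\in(0,1)$ and an oblivious procedure that makes at most $CL^2$ expected queries, all at step $s$, and returns a pair $(x,Z)\in E_s\times(-\infty,\infty]$. If $G_s$ satisfies $(L)$, there is a number $z_*$ such that $\mathbb P\{Z\le z_*\}\ge c_0/(3\kappa)$ and, given $Z=z\le z_*$, the point $x$ has law $\nu_s$.

*Proof:* Let $\rho(p)=\mathbb P\{\mathrm{Bin}(6L,p)\ge L\}$. Cantelli's inequality gives $\rho(p)\ge1/3$ for $p\ge1/3$. By the beta integral,
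$$\rho(p)=p^Lg(p),\qquad g(p)=\frac1{\mathrm B(L,5L+1)}\int_0^1y^{L-1}(1-py)^{5L}\,\mathrm dy .$$
Thus $g$ is positive and nonincreasing on $[0,1]$.

We have $|g^{(j)}|\le(CL)^jg$ for $j\le4$. For $p\le1/2$, this follows by differentiating under the integral. For $p\ge1/2$, it follows from $g=\rho p^{-L}$, $\rho\ge1/3$ and $|\rho^{(j)}|\le(12L)^j$. The last bound holds because $\rho$ has degree $6L$ and Bernstein coefficients in $[0,1]$. Hence $\lambda=\log g$ satisfies $|\lambda^{(j)}|\le(CL)^j$ for $1\le j\le4$.

Fix a smooth positive probability density $q$ with $q(z)=c_0e^z$ for $z\le0$ and $q(z)=c_0e^{-z}$ for $z\ge1$. The first four derivatives of $\log q$ are bounded. For a sample of bits with weighted mean $\bar y$, put
$$F^z=q(z-\lambda(\bar y)).$$
Its $j$-th derivative in $\bar y$ is at most $(CL)^jF^z$ in modulus. On $\mathcal W_k$ the mean $\bar y$ moves by at most $4/k$, so $F^z(w)\le CF^z_k$ when $k\ge L$. By (3), $F^z$ is regular in the relative sense, with $e_a=CL$ and $V=CL^2$, uniformly in $z$.

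Draw $x\sim\mu_s$ and set $p=G_s(x)^{1/L}$. Apply Lemma 2 with $\theta=1$ to repeated answers to $(s,x)$. The function $z\mapsto\widehat F^z$ is nonnegative, integrates to one, and has conditional mean $q(z-\lambda(p))$. Draw $Z$ from it. Make $6L$ further queries $(s,x)$, and reset $Z$ to $\infty$ if fewer than $L$ answers are $1$.

Given $x$, the density of $Z$ on $\mathbb R$ is $\rho(p)q(z-\lambda(p))$. For $z\le\lambda(p)$ this equals $c_0e^zG_s(x)$. Let $p_*=\|G_s\|_\infty^{1/L}\ge1/e$ and $z_*=\lambda(p_*)$. Since $\lambda$ is nonincreasing, the joint law of $(x,Z)$ on $\{Z\le z_*\}$ is $c_0e^zG_s(x)\mu_s(\mathrm dx)\,\mathrm dz$. Its mass is
$$c_0\,\rho(p_*)\,\frac{\mu_s(G_s)}{\|G_s\|_\infty}\ge\frac{c_0}{3\kappa}.\qquad∎$$

The threshold $z_*$ is unknown to the procedure, so we use the ranks of the keys instead.

**Lemma 4:** For $\theta\in(0,1]$ there is an oblivious procedure that makes at most $C\kappa L^2/\theta$ expected queries, all at step $s$, and returns a signed measure $\widehat\nu_s$. For any $G_s$, both $\widehat\nu_s$ (almost surely) and its mean lie within total variation distance $\theta$ of $\mathcal P(E_s)$. If $G_s$ satisfies $(L)$, then $\mathbb E\,\widehat\nu_s=\nu_s$.

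*Proof:* Take independent outputs $(x_a,Z_a)$ of Lemma 3. Order a sample by increasing key, breaking ties with independent uniform tags. Fix a smooth nondecreasing $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[c_0/4,\infty)$. For $\|h\|_\infty\le1$, define
$$F^h(w)=\sum_{i=1}^k[\chi(\kappa v_i)-\chi(\kappa v_{i-1})]h(x_i),\qquad v_i=\frac{w_1+\dots+w_i}{|w|}.$$
This is the integral of $h$ against a probability measure. At $w=\mathbf1$, only the first $\lceil c_0k/(4\kappa)\rceil$ points have positive mass. Under $(L)$, all of them have keys at most $z_*$ with probability tending to one. Conditioning on the keys gives $\mathbb EF^h_k\to\nu_s(h)$.

We now check regularity. Let $k\ge7\kappa$, $I=\lfloor k/\kappa\rfloor$ and $w\in\mathcal W_k$. Then $1/2<\kappa v_I\le2$, so the terms with $i>I$ vanish near $w$. On sequences indexed by $0\le i\le I$, use the submultiplicative norm
$$\|y\|_*=\max_i|y_i|+\sum_i|y_i-y_{i-1}|.$$
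Since $v$ is monotone, $\|\kappa v\|_*\le4$ and $\|\chi^{(j)}(\kappa v)\|_*\le C$ for $j\le4$.

Put $e_a=1+\kappa\,1_{\{a\le I\}}$. The sequence $i\mapsto\kappa(1_{\{a\le i\}}-v_i)$ has norm at most $4e_a$. By (3) and the chain rule,
$$|\partial_{a_1}\cdots\partial_{a_j}F^h|\le\|\partial_{a_1}\cdots\partial_{a_j}\chi(\kappa v)\|_*\le C\prod_l\frac{e_{a_l}}k .$$
Also $\operatorname{avg}_ae_a^2\le C\kappa$. After rescaling the $e_a$, every $F^h$ is $C\kappa$-regular in the absolute sense. Apply Lemma 2 and set $\widehat\nu_s(h)=\widehat F^h$. This uses at most $C\kappa/\theta$ expected calls to Lemma 3. ∎

To combine these signed measures over time, we need filter stability in a complex neighbourhood of the probability measures. Assume $(M)^{(1)}$ and write $\epsilon=\epsilon_M$. Integrating the mixing inequality shows that
$$M_s(x,\mathrm dx')=\phi_s(x,x')\mu_s(\mathrm dx'),\qquad\epsilon\le\phi_s\le1/\epsilon .$$

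Suppressing time indices, let $\mathcal D$ be the set of probability densities relative to $\mu_s$ with values in $[\epsilon,1/\epsilon]$. Let $\mathcal D(a)$ be its open $a$-neighbourhood among complex functions in the supremum norm. Let $\mathcal P_r$ be the open $r$-neighbourhood of $\mathcal P(E_s)$ among complex measures. All three sets are convex.

For measures $\beta_s$ and a block of $b$ steps starting at $s$, define
$$T_sf(x')=\int f(x)\phi_{s+1}(x,x')\beta_s(\mathrm dx),\qquad\Phi(f)=\frac{T_{s+b-1}\cdots T_sf}{\mu_{s+b}(T_{s+b-1}\cdots T_sf)} .$$
When $\beta=\nu$, the map $\Phi$ sends the density of $\eta_s$ to that of $\eta_{s+b}$.

**Lemma 5:** There are $b\ge1$ and $r\in(0,1]$, depending only on $\epsilon$, with the following property. If the measures of the block lie in $\mathcal P_r$, the denominator of $\Phi$ does not vanish on $\mathcal D(\epsilon/2)$. Moreover, $\Phi$ maps $\mathcal D(\epsilon/4)$ into $\mathcal D(\epsilon/4)$ with Lipschitz constant at most $1/8$.

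*Proof:* First let the $\beta_l$ be probability measures. Write $T_{s+b-1}\cdots T_{s+1}\phi_{s+1}(x,\cdot)=g(x)p_x$, where $p_x\in\mathcal D$ and $g(x)\ge\epsilon^{b-1}$. Then
$$\Phi(f)=\frac{\int f(x)g(x)p_x\,\beta_s(\mathrm dx)}{\beta_s(fg)} .$$

Consider the path law proportional to $\prod_{l=s+1}^{s+b-1}\phi_l(x_{l-1},x_l)\beta_l(\mathrm dx_l)$, started at $x_s=x$. It is Markov, and each transition dominates $\epsilon^2$ times a probability measure that does not depend on the current state. Since $p_x$ is the mean of $\phi_{s+b}(x_{s+b-1},\cdot)$ under this law, coupling gives
$$\|p_x-p_y\|_\infty\le\epsilon^{-1}(1-\epsilon^2)^{b-1}.$$

For $f\in\mathcal D(\epsilon/2)$ we have $\operatorname{Re}f\ge\max\{|f|/3,\epsilon/2\}$. Thus $|\beta_s(fg)|\ge\epsilon^b/2$ and, for any fixed $y$,
$$\|\Phi(f)-p_y\|_\infty\le3\epsilon^{-1}(1-\epsilon^2)^{b-1}.$$
Choose $b$ so that this is at most $\epsilon/64$.

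Moving each $\beta_l$ by less than $r\le1$ changes the numerator and denominator of $\Phi(f)$ by at most $br(2/\epsilon)^b\|f\|_\infty$. For small $r$, the denominator therefore stays away from zero, and $\Phi$ maps $\mathcal D(\epsilon/2)$ into the ball of radius $\epsilon/32$ about $p_y$. The map is holomorphic. Cauchy's estimate bounds its derivative on the convex set $\mathcal D(\epsilon/4)$ by $(\epsilon/32)/(\epsilon/4)=1/8$. ∎

The last preliminary result is a standard regeneration construction [20] with random weights [21].

**Lemma 6:** Let $(\xi_j,W_j)$ be i.i.d. with $W_j\in[\alpha,1]$, where $0<\alpha<1$. Let $\tau$ be independent and geometric on $\{1,2,\dots\}$ with parameter $\alpha$. Start with the first pair. For $j=2,\dots,\tau$, replace the current pair $(\xi,W)$ by the $j$-th with probability $(\min\{1,W_j/W\}-\alpha)/(1-\alpha)$. Then the final $\xi$ has law $\mathbb E\{W_11_{\{\xi_1\in\cdot\}}\}/\mathbb EW_1$.

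*Proof:* Let $Q$ be the law of a pair, and let $P$ be the replacement kernel. Then $\alpha Q+(1-\alpha)P$ is the independence Metropolis kernel with invariant law $\Pi\propto W\,Q$. Iterating $\Pi=\alpha Q+(1-\alpha)\Pi P$ gives $\Pi=\sum_{j\ge1}\alpha(1-\alpha)^{j-1}QP^{j-1}$. ∎

### B. Proof of Theorem 1

We construct a random probability density whose mean is the density of $\eta_{t+1}$.

*Expansion in the age of the data.* Let $\Phi_l$ be the map of Lemma 5 for the steps $t-lb<s\le t-(l-1)b$. Define
$$H_0=1,\qquad H_l(\beta)=\Phi_1\circ\dots\circ\Phi_l(1),\qquad\Delta_l=H_l-H_{l-1}.$$
When all $\beta_s\in\mathcal P_r$, these maps are holomorphic in $\beta$. With $A=16/\epsilon$, Lemma 5 gives

$$H_l\in\mathcal D(\epsilon/4),\qquad\mu_{t+1}(H_l)=1,\qquad\|\Delta_l\|_\infty\le A8^{-l}. \tag{7}$$

Let $H_\infty=\lim_lH_l$. Once $lb>t$, the function $H_l(\nu)$ is the density of $\eta_{t+1}$. Hence so is $H_\infty(\nu)$.

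*Estimating one term.* Let one observation $\omega$ be a vector $(\widehat\nu_s)_{t-lb<s\le t}$ of independent outputs of Lemma 4 with $\theta=r/3$. At negative steps use the point mass. Put $\beta^*_s=\mathbb E\,\widehat\nu_s$.

Fix $x'\in E_{t+1}$. Let $F$ be either $(\epsilon/2)H_l(\cdot)(x')$ or $A^{-1}8^l\Delta_l(\cdot)(x')$, evaluated at the weighted mean of the observations. By (7), both functions are bounded by one on the product of the sets $\mathcal P_r$.

Each coordinate of a weighted mean lies within $r/3$ of a probability measure. Cauchy's estimates in the norm $\max_s\|\beta_s\|_{\rm tv}$ therefore bound the first four derivatives there by $C_M$. By (3), $F$ is $C_M$-regular in the absolute sense, uniformly in $l$ and $x'$.

Each $H_l(\beta)(x')$ is a ratio of two integrals of bounded functions against $\bigotimes_s\beta_s$. At the empirical mean, these integrals are multi-sample U-statistics with bounded kernels. They converge in probability to their values at $\beta^*$, where the denominator is nonzero. Thus $\mathbb EF_k$ converges to the value at $\beta^*$.

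Apply Lemma 2 to all $x'$ at once, with $\theta=\epsilon^2/8$, and undo the scaling. We obtain real functions $\widehat H_l$ and $\widehat\Delta_l$, with means $H_l(\beta^*)$ and $\Delta_l(\beta^*)$, such that
$$\frac\epsilon2\le\widehat H_l\le\frac1\epsilon+\frac\epsilon2,\quad\mu_{t+1}(\widehat H_l)=1,\quad\|\widehat\Delta_l\|_\infty\le2A8^{-l},\quad\mu_{t+1}(\widehat\Delta_l)=0 .$$
Each uses at most $C_Ml\kappa L^2$ expected queries, all at steps $s>t-lb$.

*Parts (a) and (c).* Choose $l_0\ge1$ with $2A8^{-l_0}\le\epsilon/4$. Draw $\ell>l_0$ with $\mathbb P\{\ell=l\}=2^{l_0-l}$, and put
$$\widehat f_{t+1}=\widehat H_{l_0}+2^{\ell-l_0}\widehat\Delta_\ell .$$
This is a probability density with values in $[\epsilon/4,2/\epsilon]$ and mean $H_\infty(\beta^*)$. A particle drawn from it therefore has law $H_\infty(\beta^*)\mu_{t+1}$. The procedure is oblivious, and its load is at most
$$C_M\kappa L^2\Big(l_0^2+\sum_{l>l_0}2^{l_0-l}l^2\Big)\le C_M\kappa L^2 .$$

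In case (a), $\beta^*=\nu$, so the particle has law $\eta_{t+1}$. In case (c), $H_l(\beta^*)=H_l(\nu)$ for $l=\lfloor d/b\rfloor$. Then (7) gives $\|H_\infty(\beta^*)-H_\infty(\nu)\|_\infty\le A8^{-\lfloor d/b\rfloor}$.

*Part (b).* Let one observation be an independent pair $(\widehat f_t,\widehat\nu_t)$. Here $\widehat f_t$ is built as above from steps $s<t$, with $\widehat f_0=1$, and $\widehat\nu_t$ comes from Lemma 4 with $\theta=\epsilon^2/16$. For weighted means $(\bar f,\bar\nu)$ and $\|h\|_\infty\le1$, put
$$F^h=\bar\nu(\bar fh)/\bar\nu(\bar f).$$
This is a ratio of bounded bilinear forms, and its denominator is at least $\epsilon/4-\epsilon/8$. By (3) it is $C_M$-regular, uniformly in $h$. As before, $\mathbb EF^h_k\to\nu_t(f_th)/\nu_t(f_t)=\pi_t(h)$, where $f_t$ is the density of $\eta_t$.

Lemma 2 with $\theta=1$ gives a signed measure with mean $\pi_t$ and norm at most $C_M$, again with load at most $C_M\kappa L^2$. Average $N$ copies and apply Hoeffding's inequality. Lemma 1 turns the two procedures into the required protocol. ∎

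### C. Proof of Theorem 2

*The instance.* Put
$$\kappa_0=\lfloor\kappa/2\rfloor,\qquad n_0=\lfloor L^2N/2500\rfloor,\qquad\gamma=L/n_0,\qquad\sigma=\gamma\sqrt{n_0}.$$
Then $n_0\ge10L^2$ and $50/\sqrt N\le\sigma\le1$.

A state consists of a cell in $\{1,\dots,\kappa_0\}$ and a sign in $\{-1,+1\}$. The initial law is uniform. At each step the cell is redrawn uniformly and the sign flips with probability $1/4$. Thus $(M)^{(1)}$ holds with $\epsilon_M=1/3$. Let $h$ be the sign.

The network has a relay, a receiver, and $n_0$ sensors for each cell. Choose a cell $c^*$ uniformly. The potentials at step $0$ are as follows.

- A sensor of cell $c$ has potential $e^{-\gamma}$ at $(c,+1)$ and $1$ elsewhere.
- The relay has potential $1$.
- The receiver has potential $1$ at $(c^*,+1)$, $e^{-3L/4}$ at $(c^*,-1)$, and $0$ elsewhere.

Every partial product has maximum at least $e^{-3L/4}$. Since the prior is uniform on at most $\kappa$ states, every partial product satisfies $(L)$.

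In the first round, each sensor's message reaches the relay with probability $1/2$ and the receiver with probability $1/2$, all independently. Let $a_j$ and $b_j$ indicate these two deliveries for sensor $j$. In the second round, the relay's message $\mathsf M$ reaches the receiver. Nothing else is delivered.

Let $U$ count the sensors of cell $c^*$ with $a_j=1$ or $b_j=1$, and put $\Lambda=\gamma(U-3n_0/4)$. At the receiver,
$$\pi_0(h)=-\tanh(\Lambda/2),\qquad\eta_1(h)=\pi_0(h)/2 .$$
It therefore suffices to treat an estimate $\widehat\eta$ of $\eta_1(h)$.

*An accurate protocol estimates $\Lambda$.* Since $U\sim\mathrm{Bin}(n_0,3/4)$, we have $\mathbb E\Lambda^4\le27\sigma^4/256$. Put $\widehat\Lambda=-4\widehat\eta$. The inequality $|\tanh u-u|\le u^2/2$ and the assumed accuracy give

$$\mathbb E\{(\widehat\Lambda-\Lambda)^2\}^{1/2}\le\frac4{\sqrt N}+\frac{\sigma^2}{12}<\frac\sigma6 . \tag{8}$$

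*A short message cannot do so.* Let $\Omega$ be all the randomness of the protocol. The sensors' messages are functions of $\Omega$, and $\mathsf M$ is a function of $(\Omega,a)$. The estimate $\widehat\Lambda$ is a function of $(\Omega,\mathsf M,c^*,b)$. The pair $(c^*,b)$ is independent of $(\Omega,a)$.

Let $\Sigma_c$ be the conditional covariance matrix of the $a_j$ in cell $c$, given $(\Omega,\mathsf M)$. Given $(\Omega,\mathsf M,c^*,b)$, the variance of $\Lambda$ is $\gamma^2y^\top\Sigma_{c^*}y$, where $y_j=1-b_j$. Averaging over $b$ gives
$$\frac{\gamma^2}4\big(\mathbf1^\top\Sigma_{c^*}\mathbf1+\operatorname{tr}\Sigma_{c^*}\big)\ge\frac{\gamma^2}4\operatorname{tr}\Sigma_{c^*}.$$

Pinsker's inequality gives $\mathbb E\operatorname{Var}(a_j\mid\Omega,\mathsf M)\ge\frac14-\frac12I(a_j;\mathsf M\mid\Omega)$. Since the $a_j$ are independent, these mutual informations sum to at most the entropy $H(\mathsf M)$. Therefore
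$$\mathbb E\{(\widehat\Lambda-\Lambda)^2\}\ge\frac{\gamma^2}{4\kappa_0}\Big(\frac{\kappa_0n_0}4-\frac{H(\mathsf M)}2\Big).$$
If $H(\mathsf M)\le\kappa_0n_0/4$, the right side is at least $\sigma^2/32$, which contradicts (8).

Binary strings have a prefix code that uses $2l+1$ bits for a string of length $l$. A protocol of rate $B$ thus has $H(\mathsf M)\le(2B+1)\log2$. Since $\kappa_0n_0\ge10$, it follows that $B\ge\kappa_0n_0/8$. Finally, $\kappa_0\ge\kappa/4$ and $n_0\ge L^2N/2750$, which gives $B\ge10^{-5}\kappa L^2N$. ∎

### D. Proof of Theorem 3

In this proof $C_*$ denotes constants depending only on $m,\epsilon_M,\epsilon_G$. By $(G)$, every causal potential is at least $\epsilon_G$.

*The skeleton.* Let $U_l=X_{t-lm}$ for $0\le l\le n$, where $n$ is the least integer with $t-nm<0$. By $(M)^{(m)}$, the prior transition from $U_{l+1}$ to $U_l$ has a density $\widetilde\phi_l\in[\epsilon_M,1/\epsilon_M]$ relative to $\mu_{t-lm}$. Fix versions of the prior bridge laws, and put
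$$\psi_l(u,u')=\epsilon_M\widetilde\phi_l(u,u')\,\mathbb E\Big\{\prod_{t-(l+1)m<s\le t-lm}G_s(X_s)\,\Big|\,U_{l+1}=u,\,U_l=u'\Big\}.$$
Then $\psi_l\in[a,1]$ with $a=\epsilon_M^2\epsilon_G^m$. Define
$$\Pi_{l,l'}(\mathrm du_l,\dots,\mathrm du_{l'})\propto\prod_{l\le j<l'}\psi_j(u_{j+1},u_j)\prod_{l\le j\le l'}\mu_{t-jm}(\mathrm du_j).$$
The filter $\pi_t$ is the law of $U_0$ under $\Pi_{0,n}$.

*Weights bounded below.* Given $(u,u')$, draw a prior bridge and query its $m$ points. The AND of the answers and of an independent bit with mean $\epsilon_M\widetilde\phi_l(u,u')$ has mean $\psi_l(u,u')$.

Choose a smooth $\zeta:[0,1]\to[a/4,1/2]$ with $\zeta(p)=p/2$ for $p\ge a$. By (3), $\zeta(\bar y)$ is $C_*$-regular for a sample of such bits. Put $\alpha=a/8$. Lemma 2 with $\theta=\alpha$ gives a *weight* in $[\alpha,1]$ with mean $\psi_l(u,u')/2$, from at most $C_*$ expected queries.

*Sampling an interval.* To sample $\Pi_{l,l}$, draw a point from the prior marginal. To sample a longer interval, split it into halves and apply Lemma 6. Each candidate consists of independent recursive samples of the two halves, together with a weight for their two adjacent endpoints. By induction the output is exact.

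Let $R_k$ count the prior points drawn for an interval of $k$ indices. Conditioning on $\tau$ and applying Minkowski's inequality at each level gives

$$\|R_k\|_4\le(2\|\tau\|_4)^{\lceil\log_2k\rceil}\le C_*k^{C_*}. \tag{9}$$

*Discarding the remote past.* Under $\Pi_{0,n}$, the law of $U_l$ given $U_{l+1},\dots,U_n$ is the $U_l$-marginal of $\Pi_{0,l}$, reweighted by $\psi_l(U_{l+1},\cdot)$. We can thus generate $U_{n-1},\dots,U_0$ in turn by Lemma 6. Stage $l$ uses $\tau_l$ independent samples of $\Pi_{0,l}$.

If $\tau_l=1$, the output of stage $l$ does not depend on $U_{l+1}$. Let $\ell$ be the least $l$ with $\tau_l=1$, or $n-1$ if there is none. Running only stages $\ell,\dots,0$ produces the same $U_0$.

The event $\{\ell\ge l\}$ has probability at most $(1-\alpha)^l$ and is independent of the draws made for stage $l$. By (9), the total number $R$ of points, including the fixed point $U_n$, satisfies
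$$\|R\|_4\le1+\sum_{l\ge0}(1-\alpha)^{l/4}\|\tau\|_4\,C_*(l+1)^{C_*}<\infty,$$
uniformly in $t$.

*Making the procedure oblivious.* The geometric variables and the prior points do not depend on the potentials. Only the choice of which pairs need weights does. We therefore generate an independent weight for *every* pair of drawn points at adjacent indices.

A pair of points can supply the weight of at most one candidate, namely the candidate that first brings them together. That weight is independent of the choices that selected the pair. The output law is thus unchanged.

All queries concern steps $s>t-(\ell+1)m$. Hence
$$\mathbb E\,Q_{t,d}\le C_*\,\mathbb E\{R^21_{\{(\ell+1)m>d\}}\}\le C_*\|R\|_4^2\,\mathbb P\{(\ell+1)m>d\}^{1/2}.$$
This decays geometrically in $d$, uniformly in $t$. The load is at most $C_*$, and Lemma 1 completes the proof. ∎

## VI. An Example

Let the signal satisfy $(M)^{(1)}$ on $[0,1]^D$, with prior Lebesgue densities uniformly bounded below. Suppose that $n$ sensors observe $y_{j,s}=g_j(X_s)+\xi_{j,s}$. Here each $g_j$ is $1$-Lipschitz with $|g_j|\le1$, and the noises are independent standard Gaussians. Take $G_{j,s}(x)=\exp\{-(y_{j,s}-g_j(x))^2/2\}$. Condition $(G)$ fails almost surely over an infinite horizon, so (1) does not apply.

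At each step, $\sum_j\xi_{j,s}^2\le4n$ with probability at least $1-e^{-n/2}$. On this event, every partial product of the potentials is at least $e^{-2n}$ at $X_s$, and its logarithm is $4n$-Lipschitz. Integrating over a ball of radius $1/n$ about its maximizer shows that $(L)$ holds with $L=2n$ and $\kappa=O(n^D)$.

Theorem 1 therefore gives a protocol of rate $O(n^{D+2}N)$. Fix any schedule, and sum part (c) over the most recent step at which the event fails. Averaged over the measurements, the total variation distance between a particle's law and the causal predictor is $O(e^{-n/2})$, uniformly in time.

## VII. Discussion and Related Work

The closest filtering result is [1], which builds on Del Moral's stability theory [4]. Selective gossip [3] and likelihood consensus [5] reduce communication by making further approximations; see the survey [2]. Our protocols are different algorithms, so our theorems do not sharpen (1) for the algorithm of [1]. They show that, under its hypotheses, neither gossip bias nor error amplification is inherent in distributed filtering.

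Double counting is a long-standing obstacle in decentralized fusion. Channel filters remove it on trees [6], while covariance intersection handles unknown correlations conservatively [7]. Tamjidi *et al.* [8] address it for hidden Markov models over unreliable networks. Carpentiero *et al.* [9] use the causal posterior as the benchmark for decentralized decisions about a static state on a fixed graph. We know of no earlier protocol that samples the causal posterior of a general mixing signal exactly, on arbitrary schedules, at a rate independent of the network size.

Idempotent merging comes from Cohen [10], Considine *et al.* [11], Nath *et al.* [12], and Mosk-Aoyama and Shah [13]. Our AND bit is a thresholded form of their minimum-based sketches, which estimate sums approximately. Lower bounds of inverse-square order in the accuracy are known for distinct counting [14] and for aggregation in directed networks [15]. Theorem 2 exploits the same uncertainty about overlap. It adds a private choice of cell, which yields the factor $\kappa$.

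Lemma 2 combines the jackknife with randomized truncation of a telescoping series [16]. It belongs to the theory of Bernoulli factories [17], [18]. Its closest predecessor is due to Koskela *et al.* [19]. For sufficiently smooth $f:[0,1]\to(0,1)$, they construct a $[0,1]$-valued unbiased estimator of $f(p)$ whose sample size is independent of the outcomes. The sharp rate requires three further features: functionals of general distributions, relative control of the correction, and cost linear in $V$.

Perfect simulation by regeneration is classical [20], [22], and Whiteley and Lee [23] developed perfect sampling for finite-state hidden Markov models. Their sampler evaluates likelihoods and stops at a data-dependent time, whereas Lemma 1 needs one-bit queries fixed in advance. The keys in Lemma 3 are inspired by exponential races [24]. Complex extensions of filter contraction, as in Lemma 5, were used by Han and Marcus [25].

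## VIII. Concluding Remarks

For one-step mixing signals under Condition $(L)$, the worst-case cost of mean-square error $1/N$ over unknown broadcast networks is $\Theta(\kappa L^2N)$ expected bits per message, for large $N$. At that rate every node can sample its causal predictor exactly. Under the conditions of [1], every node can sample its causal filter exactly at a rate linear in $N$.

These results concern communication. The constants are large, and the local computations include averages over all subsamples of a given size. Message lengths are bounded only in expectation. The lower bound uses a number of nodes proportional to $\kappa L^2N$, so smaller networks may admit lower rates. It remains open to find computationally efficient versions, the optimal rate for a given network size, and the sharp dependence on $\epsilon_G$ when $m>1$.
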